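# Self-Certified Conformal Prediction Sets for Gradient Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Given exchangeable observations $(x_1,y_1),\dots,(x_n,y_n)$, full conformal prediction turns any regression method into a valid confidence set for $y_{n+1}$, at the price of one refit per candidate label. A stability bound reduces this to a single fit, but usable bounds have been missing for boosted trees. Tree selection is discontinuous, and one altered tree perturbs the input of all later ones. We prove that these perturbations correct themselves. For any bounded base class that is searched exactly, the near-ties recorded in one training run bound the effect of every added, deleted or relabeled observation, at every input. For least-squares boosting with learning rate $\nu$ and noise of size $1/\beta$ on the split scores, only a fraction $O(\beta(\nu+1/n))$ of the trees can change their splits. This encloses the full conformal set with one fit, no data splitting and no stability constant supplied by the user. The rate $\beta/n$ is optimal for the accuracy retained. Trees grown from the top down are covered if each level keeps its own residual. With the usual shared residual, we show that the sensitivity can be exponential in $\beta$.

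## 1 Introduction

Gradient boosting (Friedman, 2001) is a standard method for prediction from tabular data, and its predictions often need error bars. Conformal prediction (Vovk et al., 2005) provides them under exchangeability alone. To decide whether $z$ is a plausible label for $x_{n+1}$, one adds $(x_{n+1},z)$ to the sample, trains the model, and keeps $z$ if its residual is not among the largest. Every observation serves for both training and calibration, but a real-valued label calls for infinitely many training runs.

Ndiaye (2022) showed that one run suffices if one knows a number $\tau$ that bounds the effect of the candidate on the predictions. That paper names the need for $\tau$ as its main limitation. Its gradient boosting experiments use two guesses, $\|x_i\|/(n+1)$ and $\|x_i\|/10$. Neither is known to be safe, and the second gives overly wide intervals.

The difficulty is that one observation can reverse a close contest between two splits. The residuals then differ on a large part of the sample, which reverses further contests. A round-by-round analysis lets this discrepancy grow exponentially.

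**Contribution.** We show that two boosting runs pull each other back together. When the perturbed run selects a tree that the original run had clearly rejected, the two models move closer. Since they start at the same point, such rounds must be paid for by near-ties, and near-ties can be counted in the original run. This gives the following results.

- A deterministic, uniform stability bound that is computed from one run (Theorem 3.2), and an enclosure of the full conformal set at all test points (Corollary 3.3).
- A proof that this bound is small on every dataset once the split scores are slightly randomized, however many splits are available (Theorem 3.6).
- An extension to top-down trees of any fixed depth (Theorem 3.7).
- Lower bounds showing that the trade-off between stability and accuracy is optimal, and that the usual top-down rule has no polynomial bound (Section 4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $N=n+1$, $a_+=\max(a,0)$ and $\mathcal D_n=\{(x_i,y_i)\}_{i\in[n]}$. A dataset $\mathcal D$ is a multiset of at most $N$ pairs, and
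$$P_{\mathcal D}\,\phi=\frac1N\sum_{(x,y)\in\mathcal D}\phi(x,y).$$
The norm $\|\cdot\|_\infty$ is taken over the whole feature space $\mathcal X$. Derivatives of a loss $\ell(y,a)$ are in $a$, and $\ell'(\mu)$ is the function $(x,y)\mapsto\ell'(y,\mu(x))$.

## 2 Conformal Prediction and Boosting

Let $\mu^z$ be the model trained on $\mathcal D_n\cup\{(x_{n+1},z)\}$. Its scores are
$$E_i(z)=|y_i-\mu^z(x_i)|\quad(i\in[n]),\qquad E_{n+1}(z)=|z-\mu^z(x_{n+1})|.$$
Fix $\alpha\in(0,1)$ with $q=\lceil(1-\alpha)N\rceil\le n$, and let $E_{(q)}(z)$ be the $q$-th smallest of $E_1(z),\dots,E_n(z)$. The full conformal set is
$$\Gamma^{(\alpha)}(x_{n+1})=\{z\in\mathbb R:\ E_{n+1}(z)\le E_{(q)}(z)\}.$$

**Lemma 2.1** (Vovk et al., 2005). *Suppose that the $n+1$ observations are exchangeable and that training ignores their order. Then $\mathbb P(y_{n+1}\in\Gamma^{(\alpha)}(x_{n+1}))\ge1-\alpha$.*

Our model is gradient boosting with $M$ rounds, learning rate $\nu\in(0,1]$ and training time $T=\nu M$. Round $t$ has a class $\mathcal F_t$ of base functions with values in $[-1,1]$, and a real-valued penalty $\Omega_t$. Neither needs to be convex. Starting from $\mu_0=0$, for $t=0,\dots,M-1$ we set
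$$J_t(f)=P_{\mathcal D}\Big[\ell'(\mu_t)f+\tfrac12f^2\Big]+\Omega_t(f),\qquad f_t\in\operatorname*{arg\,min}_{f\in\mathcal F_t}J_t(f),\qquad\mu_{t+1}=\mu_t+\nu f_t.\tag{1}$$
Thus $f_t$ is a penalized least-squares fit to the negative gradient, and $\|\mu_t\|_\infty\le\nu t$. We assume that the minimum is attained and that ties are broken without regard to the order of the data. The classes and penalties may be random. They are drawn independently of the data, and all runs that we compare use the same draw.

The loss is twice continuously differentiable in $a$. For all labels $y$, it satisfies
$$0\le\ell''(y,a+s)\le e^{\kappa|s|}\ell''(y,a)\quad(a,s\in\mathbb R),\qquad\ell''(y,a)\le H\quad(|a|\le T+1).\tag{2}$$
The first condition is the generalized self-concordance of Bach (2010). Our main case is the squared loss $\frac12(y-a)^2$, for which $(\kappa,H)=(0,1)$. The logcosh loss has $(2,1)$. For labels $\pm1$, the logistic loss has $(1,1/4)$ and the exponential loss has $(1,e^{T+1})$.

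### 2.1 Computational Obstacles and Previous Works

The single-fit construction of Ndiaye (2022) was extended by Lee and Zhang (2025), who share one fit among all test points. Razafindrakoto et al. (2026) sharpened it for kernel methods. These works obtain their bounds from convexity, from smoothness in a parameter, or from bagging. Without stability, one can use the jackknife+ (Barber et al., 2021) or the tournament correction (Bhattacharyya et al., 2026). Both generally need at least $n$ fits and guarantee coverage $1-2\alpha$. Bagging stabilizes any bounded learner on average over the deleted point, again through many fits (Soloff et al., 2024). Black-box tests of stability have little power on limited data (Luo and Barber, 2024).

For boosting, Kutin and Niyogi (2001) prove stability by assuming a stable base learner. Gao and Zhou (2010) show how restrictive that assumption is and turn to a weaker notion. The limit theory of Zhou and Hooker (2022) needs tree structures that do not adapt to the current fit. Dombry and Duchamps (2021) randomize the splits so that the mean tree is Lipschitz in the residuals. Grönwall's lemma then gives a sensitivity bound for their small-step limit, exponential in the training time. Eaton et al. (2026) bound the mean squared disagreement of boosted models as the number of rounds grows. To our knowledge, no earlier result gives a uniform bound, polynomial in the training time, for a boosting run whose label-dependent trees actually change.

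Our proof builds on two known ideas. Freund et al. (2017) identify boosting in linear regression with subgradient descent on the residuals. Bassily et al. (2020) bound the stability of subgradient descent through monotonicity. Together they give a mean-square bound with an error of order $\nu T$, which does not control the prediction at the candidate point. We keep the term that the monotonicity argument discards, and use it to bound the number of rounds in which an error occurs.

## 3 Approximation via Self-Certified Stability

Let $d$ be any function on pairs of base functions such that
$$\|f-g\|_\infty\le d(f,g)\le2,\qquad d(f,f)=0.$$

**Definition 3.1** (Ambiguity of a round). For the run on $\mathcal D$ and for $u>0$, set
$$w_t(u)=\sup_{f\in\mathcal F_t}\Big\{d(f,f_t)-\frac{J_t(f)-J_t(f_t)}{u}\Big\}\in[0,2].$$

The ambiguity is small unless some base function far from $f_t$ came within order $u$ of being selected. It involves no other run.

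**Theorem 3.2** (Self-certified stability). *Let $\tilde{\mathcal D}$ be any dataset obtained from $\mathcal D$ by $k\ge1$ insertions or deletions. Suppose that the labels of these $k$ points satisfy $|\ell'(y,a)|\le R$ for $|a|\le T$, and put*
$$c=H\nu+\frac{k(R+1)}N.$$
*Then the run $(\tilde f_t,\tilde\mu_t)$ on $\tilde{\mathcal D}$ satisfies*
$$\|\tilde\mu_M-\mu_M\|_\infty\ \le\ \nu\sum_{t<M}d(\tilde f_t,f_t)\ \le\ 2e^{\kappa T}\nu\sum_{t<M}w_t(2c).\tag{3}$$

*Proof.* The first inequality is the triangle inequality. For the second, write
$$g_t=\tilde f_t-f_t,\qquad d_t=d(\tilde f_t,f_t),\qquad\rho_t=J_t(\tilde f_t)-J_t(f_t).$$
Let $\tilde J_t$ be the objective of the second run. Since $\tilde f_t$ minimizes it,
$$0\ge\tilde J_t(\tilde f_t)-\tilde J_t(f_t)=\rho_t+P_{\tilde{\mathcal D}}\big[(\ell'(\tilde\mu_t)-\ell'(\mu_t))g_t\big]+(P_{\tilde{\mathcal D}}-P_{\mathcal D})\Big[\Big(\ell'(\mu_t)+\frac{\tilde f_t+f_t}2\Big)g_t\Big].$$
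The last term involves only the $k$ edited points. Therefore
$$P_{\tilde{\mathcal D}}\big[(\ell'(\tilde\mu_t)-\ell'(\mu_t))g_t\big]\le\frac{k(R+1)}Nd_t-\rho_t.\tag{4}$$

We compare the two models through the Bregman divergence
$$\Delta_y(a,b)=\ell(y,a)-\ell(y,b)-\ell'(y,b)(a-b)=(a-b)^2\int_0^1(1-s)\,\ell''\big(y,b+s(a-b)\big)\,ds.$$
By (2), it is nonnegative and satisfies $\Delta_y(a+v,b+v)\le e^{\kappa|v|}\Delta_y(a,b)$. We remove the common shift $v=\nu f_t$ and then apply Taylor's formula in the first argument. At every data point, this gives
$$\begin{aligned}e^{-\kappa\nu}\Delta_y(\tilde\mu_{t+1},\mu_{t+1})&\le\Delta_y(\tilde\mu_t+\nu g_t,\mu_t)\\&\le\Delta_y(\tilde\mu_t,\mu_t)+\nu\big(\ell'(\tilde\mu_t)-\ell'(\mu_t)\big)g_t+\tfrac H2\nu^2g_t^2.\end{aligned}$$
The bound $H$ applies because $|\tilde\mu_t|+\nu|g_t|\le T+1$.

Let $\Phi_t=P_{\tilde{\mathcal D}}[\Delta_y(\tilde\mu_t,\mu_t)]$. Using (4), $g_t^2\le2d_t$ and $P_{\tilde{\mathcal D}}1\le1$, we obtain
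$$e^{-\kappa\nu}\Phi_{t+1}\le\Phi_t+\nu(c\,d_t-\rho_t).$$
Definition 3.1 gives $\rho_t\ge u(d_t-w_t(u))$. Hence, for every $u\ge2c$,
$$e^{-\kappa\nu}\Phi_{t+1}\le\Phi_t+\nu u\Big(w_t(u)-\frac{d_t}2\Big).\tag{5}$$
Take $u=2c$, multiply by $e^{-\kappa\nu t}$ and sum over $t$. Since $\Phi_0=0$ and $\Phi_M\ge0$,
$$\sum_{t<M}e^{-\kappa\nu t}d_t\le2\sum_{t<M}e^{-\kappa\nu t}w_t(2c).$$
All weights lie in $[e^{-\kappa T},1]$, which proves (3). ∎

We now insert this bound into the construction of Ndiaye (2022), in the form given by Lee and Zhang (2025). Let $\hat\mu$ be the model trained on $\mathcal D_n$. Let $Q$ be the $q$-th smallest of the residuals $|y_i-\hat\mu(x_i)|$, and let $B$ be the $q$-th smallest of the $|y_i|$. Set
$$R=\sup\{|\ell'(z,a)|:\ |z|\le B+2T,\ |a|\le T\},$$
which equals $B+3T$ for the squared loss.

**Corollary 3.3** (Conformal sets from one fit). *Let $\tau$ be at least the right-hand side of (3) for $\mathcal D=\mathcal D_n$, $k=1$ and this $R$. Define*
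$$\Gamma_{\rm lo}(x)=\{z:|z-\hat\mu(x)|\le Q-2\tau\},\qquad\Gamma_{\rm up}(x)=\{z:|z-\hat\mu(x)|\le Q+2\tau\}.$$
*Then $\Gamma_{\rm lo}(x)\subset\Gamma^{(\alpha)}(x)\subset\Gamma_{\rm up}(x)$ for every $x$. In particular, $\Gamma_{\rm up}$ is at most $8\tau$ longer than the full conformal set. Under exchangeability,*
$$\mathbb P\big(y_{n+1}\in\Gamma_{\rm up}(x_{n+1})\big)\ge1-\alpha.$$

*Proof.* Every model is bounded by $T$, so $Q$ and $E_{(q)}(z)$ are at most $B+T$. Hence any $z$ in $\Gamma^{(\alpha)}(x)$ or $\Gamma_{\rm lo}(x)$ satisfies $|z|\le B+2T$. For such $z$, Theorem 3.2 gives $\|\mu^z-\hat\mu\|_\infty\le\tau$. Thus $E_{(q)}(z)$ is within $\tau$ of $Q$, and $E_{n+1}(z)$ is within $\tau$ of $|z-\hat\mu(x)|$. Both inclusions follow. Coverage follows from Lemma 2.1, conditionally on the classes and penalties. ∎

The labels need not be bounded, and $\tau$ may depend on the data.

### 3.1 Practical Computation for Trees

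Let $\mathcal C$ be a finite family of nonempty cells of $\mathcal X$, such as the boxes of a fixed grid. Let $\mathcal P_t$ be a nonempty family of partitions of $\mathcal X$, each made of at most $L$ of these cells. It may be random, as with feature subsampling. A tree in $\mathcal F_t$ is a partition $\Pi\in\mathcal P_t$ with leaf values $v_A\in[-1,1]$. Its penalty is
$$\Omega_t(f)=\sum_{A\in\Pi}\Big(\frac\lambda2v_A^2+\gamma-\frac{\xi_{t,A}}\beta\Big),\qquad\lambda>0,\quad\gamma\ge0.\tag{6}$$
The first two terms are the regularization of Chen and Guestrin (2016). The last term is the *dither*: the $\xi_{t,A}$ are standard exponential variables, independent of each other, of the data and of the families $\mathcal P_t$. The choice $\beta=\infty$ gives ordinary greedy selection.

We take $d(f,g)=2$ if the two partitions differ, and $d(f,g)=\|f-g\|_\infty$ otherwise. The *margin* $m_t$ is the minimum of $J_t(f)-J_t(f_t)$ over trees whose partition differs from that of $f_t$, with $\min\emptyset=\infty$. Define
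$$W(u)=4\nu\sum_{t<M}\Big(1-\frac{m_t}{2u}\Big)_++\frac{Tu}\lambda.\tag{7}$$

**Proposition 3.4.** *For every $u>0$, we have $2\nu\sum_tw_t(u)\le W(u)$. Hence one may take $\tau=e^{\kappa T}W(2c)$. The two runs of Theorem 3.2 then select different partitions in at most a fraction $\tau/(2T)$ of the rounds.*

*Proof.* A tree with another partition contributes at most $2-m_t/u$ to the supremum in Definition 3.1. On the selected partition, $J_t$ is a sum of quadratics in the leaf values, each with curvature at least $\lambda$, and $f_t$ minimizes it over a box. So $J_t(f)-J_t(f_t)\ge\frac\lambda2d(f,f_t)^2$, and such a tree contributes at most $u/(2\lambda)$. Summing over $t$ gives the first claim. Each changed partition adds $2\nu$ to the middle term of (3), which gives the last claim. ∎

For stumps, the scan that finds the best split also finds $m_t$. For optimal trees, computed by dynamic programming over cells (Nijssen and Fromont, 2007), it suffices to forbid each selected leaf in turn.

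> **Algorithm 1: Self-certified conformal set, squared loss**
>
> **Input:** data $\mathcal D_n$, level $\alpha$, boosting parameters.
>
> 1. Run (1) once on $\mathcal D_n$. Keep $\hat\mu$ and the margins $m_t$.
> 2. Compute $Q$, $B$ and $c=\nu+(B+3T+1)/N$.
> 3. Set $\tau=4\nu\sum_t\big(1-m_t/(4c)\big)_++2Tc/\lambda$.
>
> **Return:** $[\hat\mu(x)\pm(Q+2\tau)]$ for each test point $x$.

### 3.2 Stability Bounds

Algorithm 1 is valid with or without the dither. The role of the dither is to make small margins rare. The next lemma is a form of the isolation lemma of Mulmuley et al. (1987), with exponential perturbations as in Kalai and Vempala (2005).

**Lemma 3.5.** *Conditionally on the data, the families of partitions and the earlier rounds, $\mathbb P(m_t\le s)\le L\beta s$ for all $s>0$.*

*Proof.* After optimizing the leaf values, the objective of a partition $\Pi$ is a fixed number minus $\beta^{-1}\sum_{A\in\Pi}\xi_{t,A}$. The best partition $\Pi_t$ is almost surely unique.

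Fix a cell $A$ that belongs to some but not all partitions in $\mathcal P_t$, and condition on the other dithers. There is a threshold $\theta$ such that, almost surely, $A\in\Pi_t$ exactly when $\xi_{t,A}>\theta$. In that case the best partition without $A$ is behind by $(\xi_{t,A}-\theta)/\beta$. For every real $\theta$, the exponential law satisfies
$$\mathbb P(\theta<\xi_{t,A}\le\theta+\beta s)\le\beta s\,\mathbb P(\xi_{t,A}>\theta).$$
Every partition other than $\Pi_t$ omits a cell of $\Pi_t$. A union bound therefore gives
$$\mathbb P(m_t\le s)\le\beta s\sum_A\mathbb P(A\in\Pi_t)\le L\beta s.\qquad∎$$

**Theorem 3.6** (Uniform stability of boosted trees). *Assume $\lambda\ge1/\beta$. For every dataset, every $u>0$ and every $\delta\in(0,1)$,*
$$\mathbb E\,W(u)\le5L\beta Tu,\qquad\mathbb P\Big(W(u)>8L\beta Tu+4\nu\log\frac1\delta\Big)\le\delta.$$
*In particular, with the supremum taken over all datasets allowed in Theorem 3.2,*
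$$\mathbb E\sup_{\tilde{\mathcal D}}\|\tilde\mu_M-\mu_M\|_\infty\le\mathbb E\,\tau\le10\,e^{\kappa T}L\beta T\Big(H\nu+\frac{k(R+1)}N\Big).\tag{8}$$

*Proof.* Let $X_t=(1-m_t/(2u))_+\in[0,1]$. By Lemma 3.5,
$$\mathbb E[X_t\mid\text{past}]=\frac1{2u}\int_0^{2u}\mathbb P(m_t\le s\mid\text{past})\,ds\le L\beta u.$$
Since $Tu/\lambda\le L\beta Tu$, the bound on $\mathbb E\,W(u)$ follows, and so does (8).

Next, $e^{X_t}\le1+(e-1)X_t$, so $\mathbb E\exp(\sum_tX_t)\le\exp((e-1)ML\beta u)$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_tX_t\le(e-1)ML\beta u+\log(1/\delta).$$
We conclude with $4(e-1)+1\le8$. ∎

For the squared loss there is no exponential factor. The bound does not involve the dimension or the number of candidate splits. At a fixed training time, it improves as the number of trees grows. It also does not require that the two runs select all the same partitions.

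### 3.3 Top-Down Trees

Exact search becomes expensive for deep trees, which are usually grown one greedy split at a time. We can keep that way of growing them if each level has its own residual.

Take the squared loss. Give each cell a nonempty finite list of admissible divisions into at most two cells, and set $\Pi^0_t=\{\mathcal X\}$. For $j=1,\dots,h$, perform a boosting run $\mu^j$ with fresh dithers. In round $t$, run $j$ chooses its partition $\Pi^j_t$ among those obtained by dividing each cell of $\Pi^{j-1}_t$ admissibly. The output is $\mu^h_M$, an ensemble of trees of depth at most $h$.

The objective is additive over cells, so each node needs one scan of its splits, as in ordinary tree growing. The same scans give the margins. Let $W_j$ be the function (7) for run $j$.

**Theorem 3.7.** *Let $\mathcal D$, $\tilde{\mathcal D}$ and $c$ be as in Theorem 3.2. From the runs on $\mathcal D$, define*
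$$\tau_1=W_1(2c),\qquad\tau_j=\tau_{j-1}+\inf_{u\ge2c}\Big(\sqrt{W_j(u)}+\frac{\tau_{j-1}}{\sqrt u}\Big)^2.$$
*Then $\|\tilde\mu^h_M-\mu^h_M\|_\infty\le\tau_h$, so Corollary 3.3 holds with $\tau=\tau_h$. If $\lambda\ge1/\beta$, then with probability at least $1-\delta$,*
$$\tau_h\le2cG\,(1+4\sqrt G)^{h-1},\qquad G=1+2^{h+3}\beta T+2\log(h/\delta).$$

*Proof.* We show by induction that $\nu\sum_td_t\le\tau_j$ in run $j$. For $j=1$, this is Theorem 3.2 with Proposition 3.4.

For $j>1$, call round $t$ *good* if $\tilde\Pi^{j-1}_t=\Pi^{j-1}_t$, and *bad* otherwise. By induction there are at most $\tau_{j-1}/(2\nu)$ bad rounds. Fix $u\ge2c$ and define, for run $j$,
$$\Psi_t=2\Phi_t+\nu u\sum_{s<t,\ s\text{ good}}d_s+2\nu u\sum_{t\le s<M}w_s(u).$$
Proposition 3.4 gives $\Psi_0\le uW_j(u)$.

In a good round, the same class and penalty are used on both datasets. So (5) holds, and $\Psi_{t+1}\le\Psi_t$. In a bad round, the distance $\sqrt{2\Phi_t}=(P_{\tilde{\mathcal D}}(\tilde\mu^j_t-\mu^j_t)^2)^{1/2}$ grows by at most $2\nu$, and the other terms do not grow. So $\sqrt{\Psi_{t+1}}\le\sqrt{\Psi_t}+2\nu$. It follows that
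$$\Big(\nu u\sum_{t\text{ good}}d_t\Big)^{1/2}\le\sqrt{\Psi_M}\le\sqrt{uW_j(u)}+\tau_{j-1}.$$
The bad rounds add at most $\tau_{j-1}$ to $\nu\sum_td_t$, which completes the induction.

For the probability bound, let $\bar\tau_j=2cG(1+4\sqrt G)^{j-1}$. Put $u_1=2c$ and $u_j=\bar\tau_{j-1}/\sqrt G$ for $j>1$. These numbers are deterministic and at least $2c\ge2\nu$. Apply Theorem 3.6 with $L=2^h$ to each run, conditionally on the earlier runs. With probability at least $1-\delta$, we get $W_j(u_j)\le Gu_j$ for all $j$. On this event $\tau_1\le\bar\tau_1$, and inductively
$$\tau_j\le\bar\tau_{j-1}+4\sqrt G\,\bar\tau_{j-1}=\bar\tau_j.\qquad∎$$

## 4 Accuracy and Tightness

In this section the loss is the squared loss. We first measure how far the dither moves the model. Let $(\bar f_t,\bar\mu_t)$ be the run with $\beta=\infty$, on the same data and with the same $\mathcal P_t$, $\lambda$ and $\gamma$.

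**Proposition 4.1** (Cost of the dither). *For every dataset,*
$$\mathbb E\,P_{\mathcal D}(\mu_M-\bar\mu_M)^2\le\frac{2TL(1+\log|\mathcal C|)}\beta+4\nu T.$$

*Proof.* The dither lowers the objective of any tree by an amount between $0$ and $\Xi_t=L\max_A\xi_{t,A}/\beta$. Adding the optimality inequalities of the two runs gives
$$P_{\mathcal D}\big[(\mu_t-\bar\mu_t)(f_t-\bar f_t)\big]\le\Xi_t.$$
So $P_{\mathcal D}(\mu_t-\bar\mu_t)^2$ grows by at most $2\nu\Xi_t+4\nu^2$ in round $t$. Finally, $\mathbb E\max_A\xi_{t,A}\le1+\log|\mathcal C|$. ∎

Keep $T$, $L$ and $B$ bounded, and take $\nu=\eta^2$ and $\lambda=1/\beta=\eta$, with $n^{-1/2}\le\eta\le1$. In expectation, the interval of Algorithm 1 is then $O(\eta)$ longer than the full conformal set. The model is at mean squared distance $O(\eta(1+\log|\mathcal C|))$ from greedy boosting.

At $\nu=1/N$, no algorithm achieves a better order of compromise. The proof uses a hypercube argument like the one of Dwork and Feldman (2018) for private prediction.

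**Proposition 4.2** (Optimal trade-off). *Let $T=2$, $\lambda=1/4$, $p\ge1$ and $p/(2n)\le\tau\le1/4$. There is a family of $2^p$ stumps with the following property. Let $\mathcal A$ be any randomized algorithm whose expected predictions move by at most $\tau$ when one label in $\{0,1\}$ is flipped. Then some dataset of $n$ points with such labels satisfies*
$$\mathbb E\,P_{\mathcal D}\big(\mathcal A(\mathcal D)-\bar\mu_M\big)^2\ge\frac p{512\,N\tau}.$$

*Proof.* Let $\mathcal X=\{0,\dots,p+1\}$. For each $S\subset[p]$, one stump separates $S\cup\{0\}$ from its complement. Put $b=\lfloor1/(4\tau)\rfloor\ge1/(8\tau)$. The dataset $\mathcal D_S$ has $b$ points at each $j\in[p]$ and $n-pb\ge n/2$ points at $0$. Its labels are given by the indicator of $S\cup\{0\}$, whose mass under $P_{\mathcal D_S}$ is $\sigma\ge1/4$.

Suppose that the residual equals $a\in(0,1]$ times this indicator. Consider a stump whose leaves contain masses $\sigma_1$ and $\sigma_2$ of points labeled $1$. Apart from the constant $2\gamma$, it lowers the objective by at most
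$$\frac{a^2}2\sum_{i=1}^2\frac{\sigma_i^2}{\sigma_i+\lambda}\le\frac{a^2}2\,\frac{\sigma^2}{\sigma+\lambda}.$$
Only the stump of $S$ attains the right-hand side. It is therefore selected in every round, and $a$ is multiplied by $1-\nu\sigma/(\sigma+\lambda)\le1-\nu/2$. Hence $\bar\mu_M\ge1-e^{-1}>1/2$ on $S$, and $\bar\mu_M=0$ on $[p]\setminus S$.

For $j\notin S$, the datasets $\mathcal D_S$ and $\mathcal D_{S\cup\{j\}}$ differ in $b$ labels. The expected predictions of $\mathcal A$ at $j$ thus differ by at most $1/4$, while the two targets differ by at least $1/2$. The two mean squared errors at $j$ therefore average at least $1/64$. Averaging over a uniform $S$ gives the lower bound $pb/(64N)$. ∎

In this setting, with $\nu=1/N$ and $\beta\ge4$, inequality (8) gives stability $\tau=360\beta/N$. Proposition 4.1 then gives a distance $O(p/(N\tau))$, which matches the lower bound. Taking $\mathcal A=\bar\mu_M$ also shows that undithered boosting has no small stability bound that holds for all datasets.

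Finally, consider the usual top-down rule, in which all levels share one residual. The root is the best dithered stump for the current residual, the children are divided by the same rule, and the finished tree updates the residual.

**Proposition 4.3** (Shared residuals). *There are a constant $c_0>0$ and a system of admissible splits of depth two with the following property. Take $T=1$, $\lambda=1/4$ and $\nu=1/N$. For every large enough $\beta$ and infinitely many $N$, there are two datasets with labels in $[-3,3]$, differing in one label, on which the shared-residual rule gives*
$$\|\mathbb E\tilde\mu_M-\mathbb E\mu_M\|_\infty\ge e^{c_0\beta}/N.$$

The proof is in the appendix. For the same splits, Theorem 3.7 gives $O(\beta^{3/2}/N)$ when each level keeps its own residual.

## 5 Discussion

A boosting run with exact base fits contains enough information to bound its own sensitivity. Coverage then rests on exchangeability alone. A poor choice of $\nu$ or $\beta$ widens the interval but cannot invalidate it. Theorem 3.2 also covers deletions and multiple edits, so the same margins bound all leave-one-out models and the effect of $k$ corrupted observations.

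The results have limits. They do not cover row subsampling, or Newton steps for nonquadratic losses. For nonquadratic losses the bound carries the factor $e^{\kappa T}$, although $\beta$ does not enter the exponent. The shared-residual rule of standard software is excluded at depth two and beyond, and Proposition 4.3 shows that a polynomial bound is false for it in general. We have not compared its accuracy with that of the rule in Section 3.3. Finally, our bound on the certificate is small only when $\nu$ is well below $1/(L\beta T)$, which means many trees. We report no experiments, and the size of the certificate at common learning rates remains to be measured.

## Appendix: Proof of Proposition 4.3

**The data.** Take $N$ points, with $N$ a multiple of $64$, and features $(x^1,\dots,x^4)\in\{\pm1\}^4$. Under $P_{\mathcal D}$, the pairs $(x^1,x^4)$ and $(x^2,x^3)$ are independent. Each pair takes the values $(1,1)$ and $(-1,-1)$ with mass $3/8$ each, and the other two values with mass $1/8$ each. Its correlation is thus $1/2$.

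The root may split on $x^1$, in which case both children split on $x^3$. Otherwise it splits on $x^2$, and both children split on $x^4$.

The run depends on the labels only through their means at the 16 feature values. We take these means to be linear in $x$. Let $r_t$ be the mean residual, and let $s_i=P_{\mathcal D}[r_tx^i]$. The base dataset has labels
$$y=\tfrac7{15}(x^3+x^4)-\tfrac2{15}(x^1+x^2).$$
So $|y|\le6/5$, and initially $s=(0.1,0.1,0.4,0.4)$ and $P_{\mathcal D}r_0^2<1/2$.

**The dynamics.** Suppose that $r_t$ is linear and $P_{\mathcal D}r_t^2\le1$. Then the leaf constraints are inactive, and the stump on $x^i$ lowers the objective by $s_i^2/3$. So the root is $x^1$ with probability
$$\pi(s)=F\big(\beta(s_1^2-s_2^2)/3\big).$$
Here $F$ is the distribution function of $\xi_1+\xi_2-\xi_3-\xi_4$, for independent standard exponentials. It is continuously differentiable, with $F(0)=1/2$ and $F'(0)=1/4$.

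The fitted tree is $\frac12(s_1x^1+s_3x^3)$ or $\frac12(s_2x^2+s_4x^4)$. Either one is half an orthogonal projection of $r_t$, so both assumptions on $r_t$ persist. Thus $s$ is a bounded Markov chain. Its increments are $O(\nu)$ and have conditional mean $\nu V(s)$, where
$$4V(s)=-\pi(s)\,(2s_1,\ s_3,\ 2s_3,\ s_1)-(1-\pi(s))\,(s_4,\ 2s_2,\ s_2,\ 2s_4).$$
For such a chain, with $V$ continuously differentiable, the state after $1/\nu$ steps converges in probability, as $\nu\to0$, to the solution of $\dot s=V(s)$ at time $1$. This is the standard fluid limit, which follows from Doob's inequality and Grönwall's lemma (Kurtz, 1970). Expectations converge as well, by boundedness.

**The unstable direction.** From the base point, the solution is $s=(a,a,b,b)$, where
$$a+b=\tfrac12e^{-3t/8},\qquad b-a=\tfrac3{10}e^{-t/8}.$$
On $[0,1]$ we have $a>0$ and $b>2a$. Set $\phi=a(b-2a)/3$ and $\psi=a(2b-a)/3$. Then $0<\phi_0\le\phi\le\psi\le\psi_0$ on $[0,1]$, for constants $\phi_0,\psi_0$ that do not depend on $\beta$.

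Let $\eta_1$ and $\eta_2$ be the first-order variations of $s_1-s_2$ and $s_3-s_4$ when the mean label is shifted in the direction $x^1$. They start at $1$ and $-1/2$. The variation of $\pi$ is $\beta a\eta_1/6$, so
$$4\dot\eta_1=(\beta\phi-1)\eta_1+\tfrac12\eta_2,\qquad4\dot\eta_2=(\tfrac12-\beta\psi)\eta_1-\eta_2.$$
The ratio $\varrho=\eta_2/\eta_1$ satisfies
$$4\dot\varrho=\tfrac12(1-\varrho^2)-\beta(\psi+\phi\varrho).$$
Let $K=2\psi_0/\phi_0\ge2$. For large $\beta$, this derivative is negative at $\varrho=K$ and positive at $\varrho=-K$. Hence $|\varrho|\le K$ throughout, and $4\dot\eta_1\ge(\beta\phi_0-1-K/2)\eta_1$. For large $\beta$, this gives $\eta_1(1)\ge e^{\beta\phi_0/8}$.

**One label.** Fix such a $\beta$ and a small rational $\varepsilon>0$. At each feature value, add $x^1$ to a fraction $\varepsilon$ of the labels, which is possible for infinitely many $N$. This edits $\varepsilon N$ labels, keeps them in $[-3,3]$, and shifts the mean label by $\varepsilon x^1$.

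The quantity $P_{\mathcal D}[\mu_M(x^1-x^2)]$ equals the initial value of $s_1-s_2$ minus its final value. As $N\to\infty$, the change in its expectation tends to $\varepsilon(1-\eta_1(1))+o(\varepsilon)$. Since $P_{\mathcal D}|x^1-x^2|=1$, the expected model moves by at least $\varepsilon e^{\beta\phi_0/16}$ in the supremum norm, once $\beta$ is large, $\varepsilon$ is small and $N$ is large. Now perform the $\varepsilon N$ edits one at a time. One of them moves the expected model by at least $e^{\beta\phi_0/16}/N$. ∎
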